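# When Discrete Noise Can Replace Continuous Noise in Differentially Private Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private selection and threshold algorithms are analysed with continuous noise but have to run on finite machines, and each has needed a second proof or a redesign. We prove a general transfer theorem. For a class of algorithms that includes Noisy Max, Noisy Top-$k$ with Gap and the Sparse Vector Technique, the pure privacy loss of an output is exactly the same under continuous and discrete noise, and is given by linear programming. A continuous privacy guarantee, however it was proved, therefore holds for discrete noise with the same $\epsilon$. For algorithms in this class that use only comparisons and gaps, integer noise suffices. The formula also determines which further comparisons are free, and shows that Noisy Top-$k$ with Gap under Laplace noise can release estimates of the selected answers themselves at no extra cost.

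## 1. Introduction

Differential privacy [10] is usually proved for algorithms that add real-valued noise. Implementing such noise in floating point can destroy the guarantee [20]. The standard remedy is to switch to discrete noise, which can be sampled exactly [5, 13].

This switch is easy to justify when the privacy budget pays for every noisy answer. Selection algorithms are different. Noisy Max perturbs $n$ answers, reveals one index, and pays a price independent of $n$. Its privacy depends on what it hides, so the privacy of the discrete Laplace mechanism does not give the desired bound. One must reopen the proof, and the proof may not survive.

Ding et al. [7] met this obstacle for Noisy Top-$k$ with Gap, where ties break the continuous argument. They designed a simulation of the ideal algorithm that refines its precision adaptively and corrects the gaps with a random permutation. Their work raises a general question. *When does privacy with continuous noise imply privacy with discrete noise?*

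We give a condition on what the outputs reveal, which can be checked without looking at any privacy proof. The basic case is that the noisy answers producing each output form a polyhedron. We also allow constraints on maxima, medians and other order statistics of disjoint groups, where the member attaining the statistic stays hidden. We call the resulting description of an output its *template*.

Our contributions are the following.

1. We determine the exact privacy loss of every output that has a template. It is the same for continuous and discrete noise (Theorem 4.3). This gives a transfer theorem with no loss in $\epsilon$, whatever the number of queries (Theorem 4.4).
2. We show that randomness alignment is a complete proof method for polyhedral outputs (Corollary 4.5).
3. For arbitrary algorithms made of linear tests, we prove an approximate transfer theorem. Without templates, $\Theta(\log n)$ bits of precision are necessary and sufficient in the worst case for comparison algorithms (Proposition 4.2 and Theorem 4.6).
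4. We show that the cost of revealing comparisons under Laplace noise is a matching number (Theorem 6.1). We then characterize the free comparisons in Noisy Top-$k$, and find two new free outputs (Corollary 6.2 and Theorem 6.3).

Sections 2 and 3 cover earlier work and background. Section 4 states the main results, Section 5 proves them, Section 6 applies them, and Section 7 concludes.

## 2. Related Work

Mironov [20] and Gazeau et al. [12] analysed additive noise in finite precision. Secure implementations are known for histograms [2], the exponential mechanism [18], and discrete Laplace and Gaussian noise [5]. Interval refining [15] and the algorithm of [7] reproduce a rounded ideal distribution by drawing more precision when needed. We fix the precision in advance and preserve the privacy parameter, while allowing the output distribution to change.

Hillebrand et al. [17] post-process discrete Laplace noise into continuous Laplace noise. This compares the two fully released noisy answers, whereas our question concerns algorithms that hide most of them. Susag and Hsu [22] study verification of finite-precision implementations.

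Randomness alignment [23, 24] and approximate couplings [1, 4] prove privacy by shifting the noise. The free gap results [8, 9] were obtained this way, and our upper bound ends with the same kind of shift. The new point is that a suitable shift must exist, and can be taken on the grid.

Privacy is decidable for a class of programs with finite inputs and outputs [3]. For automata that compare noisy inputs with a stored value, Chadha et al. [6] characterize privacy up to a constant factor in $\epsilon$. That is the closest earlier characterization known to us. Ours gives the exact parameter for arbitrary systems of linear tests and for both kinds of noise.

We borrow several standard tools. Lower bounds from group privacy appear in [16]. The three-term test for being derivable from geometric noise is due to Gupte and Sundararajan [14]. We also use symbolic tie-breaking [11], and the comparison of lattice points with volume in a polytope containing a large ball [19].

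## 3. Background

### 3.1. Differential Privacy

An algorithm receives a vector $q$ of query answers from a set $\mathcal Q\subseteq\mathbb Q^n$. A symmetric set $\mathcal A$ lists the differences allowed between adjacent datasets. For integer queries of sensitivity 1,
$$\mathcal Q=\mathbb Z^n,\qquad \mathcal A=\{-1,0,1\}^n.$$
A public threshold is a coordinate on which $\mathcal A$ vanishes. Repeated queries and linear combinations of queries are further coordinates.

We assume throughout that $\mathcal Q+\mathcal A\subseteq\mathcal Q$. Thus privacy is claimed for answers of any size, as in the usual analyses of selection algorithms.

An algorithm is a measurable map $f$ from $\mathbb R^n$ to a countable set, applied to the noisy answers $z=q+\eta$. Real outputs are rounded first, which is post-processing. The *region* of an output $o$ is $f^{-1}(o)$. An output or region is *possible* if it has positive probability on some input.

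**Definition 3.1.** The *loss* of a region $R$ is the least $\epsilon\ge0$ such that
$$P(q+\eta\in R)\le e^{\epsilon}P(q-\Delta+\eta\in R)\qquad\text{for all }q\in\mathcal Q,\ \Delta\in\mathcal A,$$
and is $\infty$ if there is none. An algorithm is $\epsilon$-differentially private if all its regions have loss at most $\epsilon$.

### 3.2. Noise Distributions

Coordinate $i$ has two rates $\lambda_i^+,\lambda_i^-\in(0,\infty]$. Let $X_i^\pm$ be independent exponential variables with these rates, where rate $\infty$ means the constant 0. Write $\lfloor x\rfloor_\gamma=\gamma\lfloor x/\gamma\rfloor$.

- *Continuous noise* is $\eta_i=X_i^+-X_i^-$.
- *Discrete noise of resolution $\gamma$* is $\eta_i=\lfloor X_i^+\rfloor_\gamma-\lfloor X_i^-\rfloor_\gamma$.

Equal finite rates give Laplace and discrete Laplace noise. One infinite rate gives exponential and geometric noise. Two infinite rates give a noiseless coordinate.

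The two versions differ by less than $\gamma$ in each coordinate. When $\gamma$ and the finite rates are rational, the discrete version can be sampled exactly from fair bits [5].

The mass function $p$ of discrete noise equals $p(0)e^{-\lambda^+t}$ at grid points $t>0$, and $p(0)e^{\lambda^-t}$ at grid points $t<0$. Hence, for $t,a\in\gamma\mathbb Z$ with $a>0$,
$$p(t+a)\ge e^{-\lambda^+a}p(t),\qquad p(t-a)\ge e^{-\lambda^-a}p(t).\tag{1}$$

## 4. Algorithms

### 4.1. Templates

**Definition 4.1.** A *template* consists of disjoint nonempty groups $B_1,\dots,B_m\subseteq[n]$, ranks $1\le r_j\le|B_j|$, and an integer matrix $A$ with $m$ columns. The groups must satisfy two conditions.

- **(G1)** All members of a group have the same noise rates.
- **(G2)** For every $\Delta\in\mathcal A$ and every choice of $i_j\in B_j$, some $\Delta'\in\mathcal A$ equals $\Delta_{i_j}$ throughout $B_j$, for all $j$.

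Given offsets $c_i$, let $\Phi_j(z)$ be the $r_j$-th largest of the numbers $z_i+c_i$, $i\in B_j$. A region *has this template* if it equals $\{z:\Phi(z)\in C\}$ for some offsets and some Borel set $C\subseteq\mathbb R^m$ such that:

- **(S1)** there is a vector $b$ with $Ay\ge b$ for all $y\in C$;
- **(S2)** if $y\in C$ and $Av\ge0$, then $y+v\in C$.

For a given noise distribution, we identify regions that agree almost surely on every input.

Conditions (G1) and (G2) are automatic for singleton groups. They also hold for any groups of identically perturbed sensitivity 1 queries. Conditions (S1) and (S2) hold for every polyhedron $\{y:Ay\ge b\}$, with any choice of strict inequalities, and for finite unions of such polyhedra with the same $A$.

For example, suppose a program uses rational linear operations, comparisons and rounding, and its output determines the result of each comparison and rounding. Then its regions are polyhedra. This covers the Sparse Vector Technique, with or without gaps. The regions of Noisy Max and Noisy Top-$k$ are also polyhedra. Noisy Top-$k$ with Gap needs one larger group, because its last gap refers to the maximum over all unselected queries.

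### 4.2. Why a Hypothesis Is Needed

First, the grid must fit the coefficients. Releasing $\lfloor q+2\eta\rfloor$ is private with Laplace noise, but reveals the parity of $q$ with integer noise.

Let $h(A)$ be the least common multiple of the nonzero minors of $A$. We call $\gamma$ *admissible* for a region with a template if all inputs and offsets lie on the grid $\gamma\mathbb Z$, and either

1. $h(A)=1$, that is, $A$ is totally unimodular; or
2. all groups are singletons and $\mathcal A\subseteq h(A)\gamma\,\mathbb Z^n$.

Matrices of comparisons, gaps and threshold tests have rows $e_i-e_j$ or $\pm e_i$, and are totally unimodular [21]. For these, with integer inputs and offsets, even $\gamma=1$ is admissible.

Second, ties must not create new outputs. By *symbolic tie-breaking* we mean evaluating $f$ at
$$z+(s_1\iota,s_2\iota^2,\dots,s_n\iota^n)$$
for infinitesimal $\iota>0$. Here $s_i=1$ if $\lambda_i^+<\infty$, $s_i=-1$ if only $\lambda_i^-$ is finite, and $s_i=0$ for a noiseless coordinate. In effect, each linear test becomes strict or weak according to a fixed rule.

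These two precautions are not enough without a condition on the regions.

**Proposition 4.2.** Fix $\gamma\le1$ and $\zeta\in(0,1/2)$. There is an algorithm using only comparisons and $O(\gamma^{-2}\log(1/\zeta))$ Laplace variables of rate 1 that is $\ln\frac{1+\zeta}{1-\zeta}$-differentially private, but has loss at least $\ln\frac{1-\zeta}{\zeta}$ with discrete noise of resolution $\gamma$ and symbolic tie-breaking.

### 4.3. The Transfer Theorem

If the members of group $j$ have rates $\lambda^\pm$, give the group the rates
$$\Lambda_j^+=r_j\lambda^+,\qquad \Lambda_j^-=(|B_j|-r_j+1)\lambda^-.$$
Define
$$\mathcal D=\{(\Delta_{i_1},\dots,\Delta_{i_m}):\Delta\in\mathcal A,\ i_j\in B_j\},$$
$$\mathcal G=\{g=A^{\mathsf T}u:\ u\ge0,\ -\Lambda_j^-\le g_j\le\Lambda_j^+\text{ for all }j\}.$$
The *cost* of the template is
$$\kappa=\sup\{g\cdot\delta:\ g\in\mathcal G,\ \delta\in\mathcal D\}.\tag{2}$$
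It does not depend on $C$, the offsets or the resolution.

**Theorem 4.3 (Exact loss).** Let $R$ have a template of cost $\kappa$, and let $\gamma$ be admissible for $R$. Use either continuous noise or discrete noise of resolution $\gamma$. If $R$ is possible under that noise, its loss is exactly $\kappa$.

**Theorem 4.4 (Transfer).** Let $f$ be $\epsilon$-differentially private with continuous noise.

(a) Let $f'$ be any algorithm run with discrete noise of resolution $\gamma$. Suppose each possible region of $f'$ shares a template with some possible region of $f$, and $\gamma$ is admissible for it. Then $f'$ is $\epsilon$-differentially private.

(b) Suppose the regions of $f$ are polyhedra with integer matrices, only finitely many meet any bounded set, and $\gamma$ is admissible for each. Then $f$ itself, with discrete noise and symbolic tie-breaking, is $\epsilon$-differentially private.

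An algorithm with integer inputs and finitely many distinct coefficient rows always has an admissible resolution in part (b).

**Corollary 4.5 (Completeness of alignment).** Suppose a possible polyhedral region $R$ has loss at most $\epsilon$ with continuous noise. For each $\Delta\in\mathcal A$ there is a fixed vector $a$ such that
$$q+\eta\in R\implies(q-\Delta)+(\eta+a)\in R,$$
$$\sum_{a_i>0}\lambda_i^+a_i+\sum_{a_i<0}\lambda_i^-|a_i|\le\epsilon.$$
The vector does not depend on $q$ or $\eta$.

### 4.4. Algorithms Without Templates

Every algorithm built from finitely many linear forms admits an approximate transfer, uniformly over unbounded inputs and outputs.

**Theorem 4.6.** Suppose the inputs are integers, and each coordinate is noiseless or has Laplace noise of rate at most 1. Suppose $f(z)$ is determined by the signs of $a\cdot z-c$, where $a$ ranges over the rows of an integer matrix and $c$ over $\mathbb Z$. Let $H\ge1$ bound the absolute minors of the matrix, and let $L\ge1$ bound the $\ell_1$ norms of its rows. Let $1/\gamma$ be an integer with
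$$\theta:=(n+1)HL\gamma\le1/2.$$
Then discrete noise with symbolic tie-breaking changes every output probability by a factor in $[e^{-4n\theta},e^{4n\theta}]$. In particular, $\epsilon$-differential privacy becomes $(\epsilon+8n\theta)$-differential privacy.

For comparison algorithms, $H=1$ and $L=2$. Thus $O(\log n)$ fractional bits keep the extra loss below any fixed constant, and Proposition 4.2 shows that this order is necessary. With polyhedral regions, Theorem 4.4 needs no fractional bits and has no extra loss.

## 5. Proofs

The proof of Theorem 4.3 has three steps. Privacy on distant inputs bounds the supremum in (2). Duality turns that bound into a shift on the grid. Finally, each hidden order statistic is rewritten as a single query with its own independent noise, so that the shift can be applied to it.

**Lemma 5.1.** Under either kind of noise, a possible region with a template of cost $\kappa$ has loss at least $\kappa$.

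*Proof.* Suppose the loss is $\epsilon<\infty$, and choose $q$ with $P(q+\eta\in R)>0$. Fix $g=A^{\mathsf T}u\in\mathcal G$, $\delta\in\mathcal D$ and $0<s<1$.

The event $\Phi_j\ge x$ requires $r_j$ members of the group to be at least $x$. The event $\Phi_j\le-x$ requires $|B_j|-r_j+1$ members to be at most $-x$. By a union bound, these events have probabilities $O(e^{-\Lambda_j^+x})$ and $O(e^{-\Lambda_j^-x})$. An infinite rate means that $\Phi_j$ is bounded on that side. The groups are independent, so
$$E:=\mathbb E\,e^{s\,g\cdot\Phi(q+\eta)}<\infty.$$

By (G2), some $\Delta'\in\mathcal A$ equals $\delta_j$ throughout $B_j$. For every integer $t\ge1$,
$$\Phi(q-t\Delta'+\eta)=\Phi(q+\eta)-t\delta.$$
By (S1), $g\cdot y\ge u\cdot b$ on $C$. Applying the privacy inequality $t$ times, and then Markov's inequality, gives
$$e^{-\epsilon t}P(q+\eta\in R)\le P(q-t\Delta'+\eta\in R)\le E\,e^{-s\,u\cdot b}\,e^{-st\,g\cdot\delta}.$$
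Letting $t\to\infty$ and then $s\to1$ yields $g\cdot\delta\le\epsilon$. ∎

For $a\in\mathbb R^m$, write
$$\operatorname{price}(a)=\sum_{a_j>0}\Lambda_j^+a_j+\sum_{a_j<0}\Lambda_j^-|a_j|.$$

**Lemma 5.2.** Let $\kappa<\infty$ and $\delta\in\operatorname{conv}\mathcal D$. There is a vector $a$ with $A(a-\delta)\ge0$ and $\operatorname{price}(a)\le\kappa$. If $\delta\in h(A)\gamma\,\mathbb Z^m$, we can take $a\in\gamma\mathbb Z^m$.

*Proof.* Consider the linear program
$$\min\ \Lambda^+\cdot a^++\Lambda^-\cdot a^-\quad\text{subject to}\quad A(a^+-a^-)\ge A\delta,\quad a^\pm\ge0,$$
omitting variables whose coefficient is infinite. Its dual is $\max_{g\in\mathcal G}g\cdot\delta$. The dual is feasible, since $0\in\mathcal G$, and has value at most $\kappa$. By strong duality, the primal has an optimal vertex of value at most $\kappa$. Put $a=a^+-a^-$.

The nonzero variables at a vertex solve a nonsingular square subsystem. Its determinant is, up to sign, a minor of $A$. If $\delta\in h(A)\gamma\,\mathbb Z^m$, its right-hand side has entries in $h(A)\gamma\,\mathbb Z$. Cramer's rule then gives $a\in\gamma\mathbb Z^m$. ∎

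**Lemma 5.3 (Hidden order statistics).** Let $\eta_1,\dots,\eta_\ell$ be independent discrete noises with common rates $\lambda^\pm$. For $x\in\gamma\mathbb Z^\ell$, let $Y(x)$ be the $r$-th largest of the numbers $x_i+\eta_i$. There is a function $V$ with values in $\gamma\mathbb Z$ such that
$$Y(x)\overset{d}{=}V(x,U)+\xi.$$
Here $U$ is uniform on $(0,1)$, and $\xi$ is independent discrete noise with rates $r\lambda^+$ and $(\ell-r+1)\lambda^-$. Moreover, for all $x,x'$ and $U$,
$$\min_i(x_i-x_i')\le V(x,U)-V(x',U)\le\max_i(x_i-x_i').\tag{3}$$

*Proof.* Rescale so that $\gamma=1$, and put $\alpha=e^{-\lambda^+}$ and $\beta=e^{-\lambda^-}$. Call a nonnegative sequence $F$ *$(\alpha,\beta)$-regular* if, for all $t$,
$$F(t+1)\ge\alpha F(t),\qquad F(t-1)\ge\beta F(t),\qquad F(t-1)F(t+1)\le F(t)^2.$$
Products of regular sequences are regular, and their parameters multiply.

The mass function of $\eta_i$ is $(\alpha,\beta)$-regular. Tail sums of a log-concave sequence with interval support are log-concave. Together with (1), this shows that $P(\eta_i>t)$ is $(\alpha,1)$-regular and $P(\eta_i\le t)$ is $(1,\beta)$-regular.

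Put $\bar\alpha=\alpha^r$ and $\bar\beta=\beta^{\ell-r+1}$, and define
$$(\mathcal LF)(t)=\frac{(1+\bar\alpha\bar\beta)F(t)-\bar\alpha F(t-1)-\bar\beta F(t+1)}{(1-\bar\alpha)(1-\bar\beta)}.$$
On bounded sequences, $\mathcal L$ is the inverse of convolution with the law of $\xi$. Indeed, it is the composition of the two first-order operators that invert the two geometric convolutions.

*If $F$ is $(\bar\alpha,\bar\beta)$-regular, then $\mathcal LF\ge0$.* When $F(t)=0$, regularity makes both subtracted terms zero. Otherwise put $v=F(t-1)/F(t)$ and $w=F(t+1)/F(t)$. Then $vw\le1$, $\bar\alpha v\le1$ and $\bar\beta w\le1$, so
$$1+\bar\alpha\bar\beta-\bar\alpha v-\bar\beta w\ge(1-\bar\alpha v)(1-\bar\beta w)\ge0.$$

Now let $S_x(t)=P(Y(x)>t)$. Raising $x_i$ by one changes this event precisely when $x_i+\eta_i=t$ and exactly $r-1$ other values exceed $t$. Therefore
$$S_{x+e_i}(t)-S_x(t)=\sum_{\substack{J\subseteq[\ell]\setminus\{i\}\\|J|=r-1}}P(x_i+\eta_i=t)\prod_{j\in J}P(x_j+\eta_j>t)\prod_{j\notin J\cup\{i\}}P(x_j+\eta_j\le t).$$
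Each summand is $(\bar\alpha,\bar\beta)$-regular. Hence $T_x:=\mathcal LS_x$ is nondecreasing in each coordinate of $x$.

It follows that $T_x(t+1)=T_{x-\mathbf 1}(t)\le T_x(t)$. The coefficients of $\mathcal L$ sum to one, so $T_x$ tends to 1 at $-\infty$ and to 0 at $+\infty$. Thus $T_x$ is the survival function of
$$V(x,U)=\min\{t\in\mathbb Z:T_x(t)\le U\}.$$
Convolving $T_x$ with the law of $\xi$ recovers $S_x$, which proves the identity in distribution.

Finally, $V$ is nondecreasing in $x$, and $V(x+c\mathbf 1,U)=V(x,U)+c$ for integers $c$. These two properties give (3). ∎

**Proof of Theorem 4.3.** Lemma 5.1 gives the lower bound. For the upper bound assume $\kappa<\infty$, and fix $q$ and $q'=q-\Delta$ with $\Delta\in\mathcal A$.

*Discrete noise.* Apply Lemma 5.3 independently to each group, including the offsets in $x$. This gives
$$\Phi(q+\eta)\overset d=V+\xi,\qquad\Phi(q'+\eta)\overset d=V'+\xi.$$
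The vectors $V$ and $V'$ use the same uniform variables. The vector $\xi$ is independent of them, and has independent coordinates with rates $\Lambda_j^\pm$.

Condition on the uniform variables and put $\delta=V-V'$. By (3), $\delta_j$ lies between the least and greatest entries of $\Delta$ on $B_j$. The vertices of this box belong to $\mathcal D$, so $\delta\in\operatorname{conv}\mathcal D$.

Also $\delta\in h(A)\gamma\,\mathbb Z^m$. This is immediate when $h(A)=1$. In the other admissible case, the entries of $\delta$ are entries of $\Delta$.

Take $a\in\gamma\mathbb Z^m$ from Lemma 5.2. If $V+\xi\in C$, then (S2) gives
$$V'+\xi+a=(V+\xi)+(a-\delta)\in C.$$
Translation by $a$ is injective on the grid. By (1), it lowers the mass of any point by at most a factor $e^{\operatorname{price}(a)}$. Hence
$$P(V+\xi\in C)\le e^\kappa P(V'+\xi\in C).$$
Averaging over the uniform variables proves the bound. This argument did not require $R$ to be possible.

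*Continuous noise.* Let $W$ have independent $N(0,\sigma^2)$ entries on the noisy groups and zero entries on the noiseless ones. Every translate of $C$ satisfies (S1) and (S2), and $\gamma/N$ is admissible for every positive integer $N$. Conditioning on $W$, we therefore have
$$P(\Phi(q+\eta)+W\in C)\le e^\kappa P(\Phi(q'+\eta)+W\in C)$$
for discrete noise of resolution $\gamma/N$.

The function $y\mapsto P(y+W\in C)$ is bounded and continuous in the noisy coordinates. Letting $N\to\infty$ gives the same inequality for continuous noise. The noisy coordinates of $\Phi$ then have a joint density, so the effect of adding $W$ vanishes in total variation as $\sigma\to0$. ∎

**Proof of Theorem 4.4.** (a) By Lemma 5.1, every template of a possible region of $f$ has cost at most $\epsilon$. Apply Theorem 4.3 to the possible regions of $f'$.

(b) Local finiteness makes symbolic tie-breaking well defined. It changes only which inequalities of a region are strict, so the template is unchanged.

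Suppose an output occurs at a grid point $z$ of positive probability. For small $\iota>0$, the perturbed point lies in the original region of that output. It satisfies strictly every inequality that involves a noisy coordinate. By the choice of the signs $s_i$, its noisy coordinates lie in the interior of the support of the continuous noisy answers. A neighborhood in those coordinates therefore lies in the region and has positive probability. So the output is possible with continuous noise, and (a) applies. ∎

**Proof of Corollary 4.5.** Use singleton groups. Lemma 5.1 gives $\kappa\le\epsilon$. Apply the first assertion of Lemma 5.2 with $\delta=\Delta$, followed by (S2). Neither step uses integrality of the matrix. ∎

**Proof of Proposition 4.2.** Let $\tau$ be the probability that two independent discrete Laplace variables are equal. A constant fraction of their mass lies on $O(1/\gamma)$ points, so $\tau=\Omega(\gamma)$.

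The algorithm draws $2T+2$ noise variables and tests whether at least $(1/2+\tau/4)T$ of the comparisons $\eta_{2t-1}>\eta_{2t}$, $t\le T$, succeed. If so, it reveals whether a noiseless query is positive. Otherwise it returns the result of comparing the last two noise variables.

Each comparison succeeds with probability $1/2$ under continuous noise, and $1/2+\tau/2$ under discrete noise. Take $T=\lceil8\tau^{-2}\ln(1/\zeta)\rceil$. By Hoeffding's inequality, the query is consulted with probability at most $\zeta$ in the first case and at least $1-\zeta$ in the second. Both bounds follow. ∎

**Proof of Theorem 4.6.** Fix the input. Noiseless coordinates are integers and can be absorbed into the constants $c$, so assume all coordinates are noisy. Add the unit vectors to the rows; the bounds $H$ and $L$ remain valid.

The hyperplanes $a\cdot z=c$ cut space into open polytopes on which $f$ is constant. Each lies in a unit cube. Tie-breaking assigns each grid point to one polytope whose closure contains it. It suffices to compare the two probabilities of a single polytope $K$.

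Let $x_0$ be the centroid of $n+1$ affinely independent vertices of $K$. By Cramer's rule, the slack of a facet inequality at a vertex is zero or at least $1/H$. It is nonzero at one of the chosen vertices, so it is at least $1/((n+1)H)$ at $x_0$. Thus $K$ contains the open $\ell_\infty$ ball around $x_0$ of radius $1/((n+1)HL)=\gamma/\theta$.

Let $K'$ be the union of the cubes of side $\gamma$ centered at the grid points assigned to $K$. Convexity gives
$$x_0+(1-\theta)(K-x_0)\subseteq K'\subseteq x_0+(1+\theta)(\overline K-x_0).$$
These dilations multiply volume by $(1\pm\theta)^n$ and move each coordinate by at most $\theta$. The continuous probabilities of $K'$ and $K$ are therefore within a factor $e^{3n\theta}$.

Discrete Laplace noise has mass $\tanh(\lambda\gamma/2)e^{-\lambda|t|}$ at $t$. This is within a factor $e^{\gamma}$ of the continuous mass of the interval of length $\gamma$ centered at $t$. Hence the discrete probability assigned to $K$ is within a factor $e^{n\gamma}\le e^{n\theta}$ of the continuous probability of $K'$. ∎

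## 6. Applications

In this section the queries are integers of sensitivity 1, and $1/\gamma$ is an integer. We call selected queries *winners* and the others *losers*.

### 6.1. Known Algorithms

**Sparse Vector.** Give the threshold Laplace noise of rate $\lambda_0$, and the queries Laplace noise of rate $\lambda$. Consider an output with several negative answers, one positive answer and its gap.

Let $u_i\ge0$ be the multipliers in (2) for the negative answers, and let $v$ be the net multiplier for the gap. Membership in $\mathcal G$ requires $|v|\le\lambda$ and $\sum_i u_i-v\le\lambda_0$. The objective is at most
$$\sum_i u_i+|v|\le\lambda_0+2\lambda.$$
This recovers the bound of [8], simultaneously for continuous noise and for every $\gamma$.

**Noisy Top-$k$ with Gap.** Use Laplace or exponential noise of rate $\lambda=\epsilon/2k$. The groups are the $k$ winners and the set of all losers, the latter with rank 1. The rows are $\pm(e_i-e_{i+1})$ for $i\le k$.

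Every $g\in\mathcal G$ has $k+1$ entries, each at most $\lambda$, that sum to zero. At most $k$ are positive, so $\kappa\le2k\lambda=\epsilon$.

For a discrete version, choose the winners $j_1,\dots,j_k$, breaking ties toward the smaller index. Set $y_i=z_{j_i}$ for $i\le k$, and
$$y_{k+1}=\max_{l\text{ a loser}}\bigl(z_l+\gamma\,\mathbf 1[l<j_k]\bigr).\tag{4}$$
Return the winners and the differences $y_i-y_{i+1}$.

On the grid, $y_k\ge y_{k+1}$ says exactly that $j_k$ beats every loser. The region of a possible output is therefore obtained by fixing these $k$ differences. It has the same template as before, with the offsets in (4). By Theorem 4.4(a), this version is $\epsilon$-differentially private.

### 6.2. The Cost of Comparisons

A *comparison template* has all $n$ queries as singleton groups, and rows of the form $e_i-e_j$. Draw an arc $i\to j$ for each row. Such an arc records a lower bound on $z_i-z_j$, so a released gap gives arcs in both directions. The *comparability graph* joins two distinct vertices if one can reach the other.

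**Theorem 6.1.** With Laplace noise of rate $\lambda$, a comparison template has cost $2\lambda\nu$, where $\nu$ is the size of a maximum matching in its comparability graph.

With added exponential noise of rate $\lambda$, its cost is $2\lambda(n-s)$, where $s$ is the number of strongly connected components with no outgoing arc.

*Proof.* The vectors $A^{\mathsf T}u$, $u\ge0$, are the net outflows of nonnegative flows. Their entries sum to zero, so
$$\max_{\delta\in\mathcal D}g\cdot\delta=\|g\|_1=2\sum_i\max(g_i,0).$$

For Laplace noise the constraints are $|g_i|\le\lambda$. Decompose the flow into cycles and paths from vertices with $g_i>0$ to vertices with $g_i<0$. Divided by $\lambda$, the path weights form a fractional matching in a bipartite subgraph of the comparability graph. Their total is at most $\nu$, by integrality of bipartite matching. Conversely, send $\lambda$ along one path for each edge of a maximum matching.

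For exponential noise the constraints are $g_i\le\lambda$. A component with no outgoing arc has nonpositive total outflow, so it contains a vertex with $g_i\le0$. Hence at most $n-s$ entries are positive. Conversely, mark one vertex in each such component, and send $\lambda$ from every unmarked vertex to a marked vertex that it reaches. ∎

The exact loss of such an output is thus computable in polynomial time. The theorem also identifies all comparison information that Noisy Top-$k$ can add for free.

**Corollary 6.2.** Let $n\ge2k+2$, and use Laplace or exponential noise of rate $\epsilon/2k$. Suppose an algorithm reports the top $k$ indices and further information, and all its possible outputs have comparison templates. It is $\epsilon$-differentially private if and only if none of these templates has an arc leaving a loser. Otherwise its loss is at least $(1+1/k)\epsilon$.

*Proof.* We may add all arcs from winners to losers, since (S1) and (S2) remain true. If no arc leaves a loser, only winners can have positive outflow, so the cost is at most $\epsilon$.

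If an arc leaves a loser, that loser reaches another loser, directly or through a winner. Match these two, and match the winners to $k$ further losers. The corresponding flow is feasible for both kinds of noise, and gives cost at least $(k+1)\epsilon/k$. ∎

In particular, naming the best loser is never free in this range of $n$. The last gap is free because it refers to a maximum whose owner stays hidden.

### 6.3. New Free Outputs

Gaps are unchanged when all answers increase together. To estimate the answers themselves, the procedures of [8, 9] reserve half the budget for a separate measurement. Formula (2) shows that estimates are available even when selection uses the whole budget.

**Theorem 6.3.** Let $\lambda=\epsilon/2k$ and $n>k$. The following algorithms, with numerical outputs rounded to multiples of $\gamma$, are $\epsilon$-differentially private.

(a) Run Noisy Top-$k$ with Gap with Laplace noise of rate $\lambda$. Let $S$ be the winners and $M$ the largest noisy answer of a loser. In addition to all $k$ gaps, release
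$$T=\frac1k\sum_{i\in S}q_i+M+\xi,$$
where $\xi$ is fresh Laplace noise of rate $\epsilon/2$.

(b) Run Noisy Top-$k$ with exponential noise of rate $\lambda$, and release the $k-1$ gaps among the winners. Also release the differences among the numbers $q_i-X_i'$, $i\in S$, where the $X_i'$ are fresh exponential variables of rate $\lambda$.

Both statements also hold with discrete noise, with ties broken toward the smaller index. In (a), take $1/\gamma$ divisible by $k$ and use (4) for $M$.

*Proof.* (a) Add a coordinate $w_S=\frac1k\sum_{i\in S}q_i+\xi_S$ for each $k$-set $S$. Only the selected one is read. An output constrains the consecutive gaps and the sum $w_S+M$. After negating the column of $w_S$, all rows are differences, so the matrix is totally unimodular. Condition (G2) holds because $w_S$ does not involve the losers.

In the coordinates (winners, $w_S$, $M$), every $g\in\mathcal G$ has the form
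$$g=\Bigl(u_1,\dots,u_k,\ v,\ v-\sum_i u_i\Bigr),\qquad |u_i|\le\lambda,\quad|v|\le k\lambda.$$
Every element of $\mathcal D$ has the form $\delta=(\delta_1,\dots,\delta_k,\frac1k\sum_i\delta_i,\delta_0)$, with entries in $[-1,1]$. Therefore
$$g\cdot\delta\le\sum_{i=1}^k\Bigl(\bigl|u_i+\tfrac vk\bigr|+\bigl|u_i-\tfrac vk\bigr|\Bigr)=2\sum_{i=1}^k\max\Bigl(|u_i|,\tfrac{|v|}k\Bigr)\le\epsilon.$$

(b) Give each query a second coordinate, with rates $(\infty,\lambda)$. All rows are differences. An element of $\mathcal G$ splits into $g$ on the first copies and $g'$ on the second copies, each summing to zero. On winners, $g_i\le\lambda$ and $g_i'\ge-\lambda$. On losers, $g_i\le0$ and $g_i'=0$.

The objective is at most $\|g+g'\|_1$. Let $J\subseteq S$ be the set where $g+g'$ is positive. Then
$$\tfrac12\|g+g'\|_1=\sum_{i\in J}g_i-\sum_{i\in S\setminus J}g_i'\le|J|\lambda+(k-|J|)\lambda=\epsilon/2.$$
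Theorem 4.3 completes both parts. ∎

To use (a), recover $G_i=z_i-M$ for each winner by summing gaps. Let bars denote averages over the winners. Apart from rounding,
$$\widehat q_i:=G_i+\frac{T-\overline G}{2}=q_i+\eta_i+\frac{\xi-\overline\eta}{2}.$$
Thus each selected answer is estimated at the scale of the selection noise. Like the original gaps, these estimates can be biased by selection in a close race.

The extra differences in (b) have no selection bias. Before rounding, and conditional on the winners and their original gaps, each is the true difference plus Laplace noise of scale $2k/\epsilon$.

## 7. Conclusion

For outputs with templates, pure privacy loss depends only on the template, the noise rates and the adjacency relation. A continuous privacy guarantee therefore carries over unchanged to discrete noise on an admissible grid, and questions about free information become linear programming problems.

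The exact theorem has limits. It concerns pure privacy with Laplace or exponential noise, and assumes privacy over an unbounded range of answers. It does not address running time as a side channel. Whether an exact analogue holds for Gaussian noise, or for order statistics of overlapping groups, is left open.
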